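\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Tensor Regression beyond One Third:\\ The Sharp Isometry Threshold of Tensor Projected Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor projected gradient (TPG) fits a regression model of Tucker rank $R$ by alternating gradient steps and low-rank projections. With exact projections, the main theorem of Yu and Liu (2016) gives linear convergence when the restricted isometry constant satisfies $\delta_{2R}<1/3$. We prove that the same iteration converges linearly whenever $\delta_{2R}<\sqrt2-1$, for all orders, dimensions and ranks, and that no larger constant has this property. The amplification of noise has order $(\sqrt2-1-\delta_{2R})^{-1}$, which is also sharp. For three-mode tensors $\delta_{2R}\le 0.4876$ suffices, and nothing above $1/2$ does. The proofs rest on a sharp inequality for the distance to the set of low-rank tensors along a normal ray. This inequality also shows that the optimal stability constant of best Tucker approximation is $2\cos(\pi/7)$, and it gives the exact threshold for the unit step size.
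\end{abstract}

\section{Introduction}

Multiway data arise in climate science, neuroimaging and multi-task learning. Tensor regression models such data by a coefficient tensor of low Tucker rank. A basic method for fitting the model is the Tensor Projected Gradient (TPG) algorithm of \citet{yu2016}. Their main theorem assumes the Restricted Isometry Property (RIP) with $\delta_{2R}<1/3$. It concludes that TPG, started at zero, reaches an error proportional to the noise after a logarithmic number of iterations.

The constant $1/3$ comes from an argument that uses one fact about the projection: the projected point is at least as close to the input as the true model is. The argument is therefore blind to tensor structure. For sparse vectors and for matrices, finer analyses can start from an explicit formula for the projection. Tucker projection has no such formula, and to our knowledge $1/3$ has remained the best sufficient condition on $\delta_{2R}$ for this iteration.

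In this paper, we determine the best constant that is independent of the problem parameters. It is $\sqrt2-1$. Below it, TPG converges linearly for tensors of every order. Above it, there are noiseless problems of rank two on which the first iterate is a wrong fixed point. We also find the exact order of the noise amplification near the threshold, and a larger threshold for tensors of small order. Table~\ref{tab:summary} summarizes the results.

The main tool is geometric. Let $x$ be a best low-rank approximation of $v$, and move from $v$ directly away from $x$, to $v+\sigma(v-x)$. For matrices, the distance to the low-rank set cannot decrease along this ray. For tensors it can. We show that it retains at least the fraction $(\sqrt{\sigma^2+4}-\sigma)/2$ of its value, and that this fraction is optimal for every $\sigma>0$.

Like the theorem that they improve, our results bound the number of iterations given a projection step. They do not bound the cost of that step, which is NP-hard in the worst case \citep{hillar2013}. We do weaken what is asked of it: a fixed fraction of the best possible progress is enough.

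\begin{table}[h]
\centering
\caption{Conditions for global linear convergence of TPG with exact projections.}
\label{tab:summary}
\begin{tabular}{c|c|c|c|c}
\hline
STEP SIZE & ORDER & PREVIOUS & THIS PAPER & CAN FAIL ABOVE\\
\hline
$1/(1+\delta_{2R})$ & all & $\delta_{2R}<1/3$ & $\delta_{2R}<\sqrt2-1\approx0.414$ & $\sqrt2-1$\\
$1/(1+\delta_{2R})$ & $3$ & $\delta_{2R}<1/3$ & $\delta_{2R}\le0.4876$ & $1/2$\\
$1$ & all & $\delta_{3R}<1/2$ & $\delta_{3R}<1/(2\cos\frac\pi7)\approx0.555$ & $1/(2\cos\frac\pi7)$\\
\hline
\end{tabular}
\end{table}

\section{Preliminary}

We work in $\R^{D_1\times\cdots\times D_N}$ with $N\ge2$. Calligraphic letters denote the tensors of the regression model, and lowercase letters denote generic tensors. For tensors, $\|\cdot\|$ is the Frobenius norm. For an orthogonal projector $P$ we write $P^\perp=I-P$.

\textbf{Tucker Rank.}
Let $\C(R)$ be the set of tensors all of whose $N$ unfoldings have rank at most $R$. It is a closed cone, and it is preserved by mode products with square matrices. Let $d(v)$ be the distance from $v$ to $\C(R)$. For $x\in\C(R)$ put
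\[
\Delta(x,v)=\|v-x\|^2-d(v)^2\ge0 .
\]
Thus $x$ is a \emph{best approximation} of $v$ exactly when $\Delta(x,v)=0$.

\textbf{Product Projectors.}
A product projector is an operator $P=P_1\otimes\cdots\otimes P_N$, where $P_n$ is an orthogonal projector of rank $\min(R,D_n)$ on $\R^{D_n}$. The set $\C(R)$ is the union of their ranges, so $d(v)=\min_P\|P^\perp v\|$.

\textbf{Joint Projectors.}
Given $j$ tensors in $\C(R)$, let $B_n$ project onto the sum of the column spaces of their mode-$n$ unfoldings. Their joint projector is $B=B_1\otimes\cdots\otimes B_N$. It fixes the $j$ tensors, maps $\C(R)$ into itself, and its range lies in $\C(jR)$. If $x\in\C(R)$ and $Bx=x$, then
\begin{equation}\label{eq:restrict}
\Delta(x,Bv)\le\Delta(x,v).
\end{equation}
Indeed, for $y\in\C(R)$,
\[
\|Bv-x\|^2-\|Bv-y\|^2\le\|Bv-x\|^2-\|Bv-By\|^2=\|v-x\|^2-\|v-By\|^2\le\Delta(x,v).
\]

\textbf{The Function $\psi$.}
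For $\sigma>0$ let $\psi(\sigma)=(\sqrt{\sigma^2+4}-\sigma)/2$. This is the solution in $(0,1)$ of $1/\psi-\psi=\sigma$. It is strictly decreasing in $\sigma$, and $\psi(1/\sqrt2)=1/\sqrt2$.

\section{Related Work}

TPG is a tensor form of iterative hard thresholding \citep{blumensath2009}. The condition $\delta_{2R}<1/3$ is due to \citet{garg2009} for sparse vectors and to \citet{jain2010} for matrices, and \citet{yu2016} carried the argument over to tensors. \citet{zhang2021} obtain the same constant for singular value projection with general objectives. \citet{liu2020} show, through the relative concavity of hard thresholding, that the corresponding condition number $2$ is a real barrier when the target need not be a stationary point of the objective. In regression the target is stationary up to noise, and our proof uses this.

For factorized matrix recovery, $1/2$ is the sharp threshold for the absence of spurious second-order critical points in several settings \citep{zhang2019,zhangry2021,zhang2021}. From this line of work we take the idea of reading the RIP as a condition on one pair, the error and the gradient, and of building a measurement operator from a bad pair. Our lower bound on the progress of one step is a proximal Polyak--{\L}ojasiewicz inequality in the sense of \citet{karimi2016}.

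With the unit step size, convergence is governed by a stability constant of the projection, which \citet{traonmilin2024} call the restricted Lipschitz constant. It is at most $2$ for any closed set. For Tucker tensors this gives the condition $\delta_{3R}<1/2$ by the standard argument \citep[see][]{foucart2013}. For sparse vectors the constant improves to the golden ratio \citep{shen2018}, which gives the condition $\delta_{3R}<(\sqrt5-1)/2$ \citep{zhao2023}. We show that neither of these improvements extends to tensors of all orders, and we find the correct values.

Other guarantees for Tucker regression use different hypotheses. \citet{rauhut2017} analyze tensor iterative hard thresholding under a smaller bound on $\delta_{3R}$, assuming that each truncation is nearly as close to its input as the target is. \citet{chen2019} analyze projected gradient with a working rank larger than the true rank, following \citet{jain2014}; they measure the noise only on low-rank directions, as we do. \citet{han2022}, \citet{tong2022} and \citet{luo2024} study polynomial-time iterations that converge from a good initial point, which they construct for random designs. These results are complementary to ours. They do not enlarge the range of $\delta_{2R}$ in which TPG converges globally.

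\section{Tensor Regression by Projected Gradient}

\subsection{Tensor Regression}

We observe
\[
\Y=\A(\W^\star)+\E,\qquad \W^\star\in\C(R),
\]
where $\A(\W)=\ip{\X}{\W}$ is the linear map defined by the predictors and $\E$ is arbitrary noise. The loss is $\loss(\W)=\|\Y-\A(\W)\|^2$. We allow any linear map $\A$. This covers the slice-wise, multi-task and vectorized linear models discussed by \citet{yu2016}. If the data are first sketched, then $\A$, $\Y$ and $\E$ denote the sketched quantities.

The noise enters our bounds only through
\[
\varepsilon=\sup\Big\{\frac{\ip{\E}{\A g}}{\|\A g\|}:\ g\in\C(2R),\ \A g\ne0\Big\}\ \le\ \|\E\|.
\]

\subsection{Tensor Projected Gradient}

Algorithm~\ref{alg:tpg} states the iteration. The case $\gamma=1$ is exact projection, with ties broken arbitrarily. This is the case used in the proof of \citet[Theorem 5.3]{yu2016}. They implement the step by power iterations, which are not guaranteed to find a global optimum, so we state the accuracy of the step as an explicit requirement.

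\begin{algorithm}[h]
\caption{Tensor Projected Gradient}
\label{alg:tpg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} map $\A$, response $\Y$, rank $R$, step size $\eta$, accuracy $\gamma\in(0,1]$
\STATE $\W^0=0$
\FOR{$k=0,1,2,\dots$}
\STATE $\tilde\W^{k+1}=\W^k+\eta\,\A^*(\Y-\A\W^k)$
\STATE Choose $\W^{k+1}\in\C(R)$ with
$\|\tilde\W^{k+1}-\W^k\|^2-\|\tilde\W^{k+1}-\W^{k+1}\|^2\ge\gamma\,\Delta(\W^k,\tilde\W^{k+1})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We use the same assumption on the predictors as \citet{yu2016}.

\begin{definition}[Restricted Isometry Property]
The constant $\delta_R$ is the least $\delta\ge0$ such that
$(1-\delta)\|g\|^2\le\|\A g\|^2\le(1+\delta)\|g\|^2$ for all $g\in\C(R)$.
\end{definition}

We first study the projection step. The usual analysis compares the projection with the true model alone. We add a second competitor, whose factor subspaces are rotated part of the way from those of the current iterate to those of the true model. The next lemma constructs it.

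\begin{lemma}[Intermediate Projector]\label{lem:mid}
Let $P,Q$ be product projectors and let $0<t\le1/2$. There is a product projector $M$ such that, whenever $Px=x$ and $Pr=0$,
\begin{equation}\label{eq:mid}
\|Q^\perp(x+r/t)\|^2-\|Q^\perp r\|^2\ \ge\ \|x\|^2-\|M(x+r)\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $j=t^{-2}-1$. Since $\ip xr=0$, inequality \eqref{eq:mid} is equivalent to
\begin{equation}\label{eq:form}
-\|Qx\|^2-\tfrac2t\ip{Qx}{Qr}+j\|Q^\perp r\|^2+\|M(x+r)\|^2\ge0 .
\end{equation}

\emph{Construction of $M$.}
In mode $n$ choose principal vectors \citep{bjorck1973}. These are orthonormal bases $(p_{n,i})_i$ and $(q_{n,i})_i$ of the ranges of $P_n$ and $Q_n$ such that $\ip{p_{n,i}}{q_{n,l}}=0$ for $i\ne l$ and $\ip{p_{n,i}}{q_{n,i}}=\cos\theta_{n,i}$, with $\theta_{n,i}\in[0,\pi/2]$. For each $n$ the spaces $V_{n,i}=\spn(p_{n,i},q_{n,i})$ are mutually orthogonal. Let $m_{n,i}$ be the unit vector on the arc from $p_{n,i}$ to $q_{n,i}$ whose angle $\varphi_{n,i}$ with $p_{n,i}$ satisfies
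\[
\sin\varphi_{n,i}=t\sin\theta_{n,i}.
\]
Let $M_n$ project onto the span of the orthonormal vectors $(m_{n,i})_i$, and let $M=\bigotimes_nM_n$.

\emph{Reduction to three variables.}
The blocks $V_{1,i_1}\otimes\cdots\otimes V_{N,i_N}$ are mutually orthogonal and invariant under $P,Q,M$. All three projectors vanish on the orthogonal complement of the sum of the blocks. On that complement only the nonnegative third term of \eqref{eq:form} survives. It therefore suffices to prove \eqref{eq:form} in one block, and we drop the indices $i_n$.

In the block, $P,Q,M$ are the projectors onto the unit vectors $p=\bigotimes p_n$, $q=\bigotimes q_n$ and $m=\bigotimes m_n$. Embed the block in a larger Euclidean space if necessary, and choose orthonormal vectors $p,f,g$ with
\[
q=ap+bf,\qquad m=\mu_1p+\mu_2f+\mu_3g,\qquad a,b\ge0 .
\]
Let $z=(\ip xp,\ip rf,\ip rg)^\top$. Then $\|Q^\perp r\|^2=\|r\|^2-b^2z_2^2\ge a^2z_2^2+z_3^2$. So the left side of \eqref{eq:form} is at least $z^\top(G+\mu\mu^\top)z$, where
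\[
G=\begin{pmatrix}-a^2&-ab/t&0\\-ab/t&ja^2&0\\0&0&j\end{pmatrix}.
\]
If $a=0$, then $G$ is positive semidefinite and we are done. Assume $a>0$. The upper left $2\times2$ block of $G$ has determinant $-a^2(j+b^2)<0$, so $G$ has two positive eigenvalues and one negative eigenvalue. Hence $G+\mu\mu^\top$ has at least two positive eigenvalues. Its determinant is $(1+\mu^\top G^{-1}\mu)\det G$. It is therefore positive semidefinite provided that
\[
\mu^\top G^{-1}\mu=-\frac{j\mu_1^2+\frac{2b}{at}\mu_1\mu_2-\mu_2^2}{j+b^2}+\frac{\mu_3^2}{j}\le-1 .
\]
Put $Z=\ip pm\ip mq/\ip pq=\mu_1^2+b\mu_1\mu_2/a$. Using $\mu_2^2+\mu_3^2=1-\mu_1^2$, the last condition becomes
\begin{equation}\label{eq:scalar}
\frac2t(Z-1)\ \ge\ b^2+\frac{1-2t}{t^2}(1-\mu_1^2)+\frac{b^2\mu_3^2}{j}.
\end{equation}

\emph{Proof of \eqref{eq:scalar}.}
Here we use the product structure. Put $s_n=\sin^2\theta_n<1$ and $S=\sum_ns_n$. Then
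\[
b^2=1-\prod_n(1-s_n)\le S,\qquad \mu_3^2\le1-\mu_1^2=1-\prod_n(1-t^2s_n)\le t^2S .
\]
So the right side of \eqref{eq:scalar} is at most
\begin{equation}\label{eq:rhs}
2(1-t)S+\frac{t^4}{1-t^2}S^2 .
\end{equation}
On the other side, $Z=\prod_nZ_n$ with
\[
Z_n=\frac{\cos\varphi_n\cos(\theta_n-\varphi_n)}{\cos\theta_n}=1-t^2s_n+ts_n\frac{\cos\varphi_n}{\cos\theta_n}.
\]
We have
\[
\frac{\cos^2\varphi_n}{\cos^2\theta_n}=1+\frac{(1-t^2)s_n}{1-s_n}\ge1+(1-t^2)(s_n+s_n^2)\ge\Big(1+\frac{(1-t^2)s_n}2\Big)^2 .
\]
With $\tau=t(1-t)$ this gives $Z_n\ge1+\tau s_n+\frac12t(1-t^2)s_n^2\ge1+\tau s_n+\frac12\tau^2s_n^2$. Expanding the product and keeping the terms of degree at most two, we get $Z\ge1+\tau S+\frac12\tau^2S^2$. So the left side of \eqref{eq:scalar} is at least
\[
2(1-t)S+t(1-t)^2S^2 .
\]
This is at least \eqref{eq:rhs}, because $(1-t)^2(1-t^2)\ge3/16>t^3$ for $t\le1/2$.
\end{proof}

The next lemma is the inequality along normal rays. Part (ii) extends it to points that are not best approximations.

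\begin{lemma}[Tensor Projection]\label{lem:ray}
Let $x,w\in\C(R)$, let $v$ be any tensor, and put $r=v-x$. Let $\sigma>0$.
\begin{enumerate}
\item[(i)] If $x$ is a best approximation of $v$, then $\psi(\sigma)\|r\|\le\|x+(1+\sigma)r-w\|$.
\item[(ii)] If $\sigma\le1/\sqrt2$, then in all cases $\psi(\sigma)\|r\|\le\|x+(1+\sigma)r-w\|+\sqrt{\Delta(x,v)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\psi=\psi(\sigma)$, $\lambda=1+\sigma$, $\nu=1-\psi^2=\sigma\psi$ and $t=\psi/(1+\psi)<1/2$. The relation $1/\psi=\sigma+\psi$ gives
\begin{equation}\label{eq:coeff}
\lambda-\psi^2=\nu/t,\qquad \lambda^2-\psi^2=\nu(t^{-2}-1).
\end{equation}
Choose product projectors with $Px=x$ and $Qw=w$. Put $r_1=Pr$, $r_2=P^\perp r$ and $x'=x+r_1$, so that $v=x'+r_2$. Expanding the squares with \eqref{eq:coeff}, and applying Lemma~\ref{lem:mid} to $x'$ and $r_2$, we get
\begin{align*}
\|Q^\perp(x'+\lambda r_2)\|^2-\psi^2\|Q^\perp v\|^2
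&=\nu\big(\|Q^\perp(x'+r_2/t)\|^2-\|Q^\perp r_2\|^2\big)\\
&\ge\nu\big(\|x'\|^2-\|Mv\|^2\big)=\nu\big(\|M^\perp v\|^2-\|r_2\|^2\big).
\end{align*}
Both $\|Q^\perp v\|$ and $\|M^\perp v\|$ are at least $d(v)$, and $Q^\perp w=0$. With $\Delta=\Delta(x,v)$ it follows that
\begin{equation}\label{eq:ray}
\|x'+\lambda r_2-w\|^2\ge d(v)^2-\nu\|r_2\|^2=\psi^2\|r\|^2-\big(\Delta-\nu\|r_1\|^2\big).
\end{equation}
Since $d(v)\le\|r_2\|$, we have $\Delta\ge\|r_1\|^2$. If $\Delta=0$, then $r_1=0$ and \eqref{eq:ray} is (i).

In general $x'+\lambda r_2=x+\lambda r-\sigma r_1$. Put $\ell=\|x+\lambda r-w\|$. By \eqref{eq:ray} and the triangle inequality in $\R^2$,
\[
\psi\|r\|\le\sqrt{(\ell+\sigma\|r_1\|)^2+(\Delta-\nu\|r_1\|^2)}\le\ell+\sqrt{\Delta+(\sigma^2-\nu)\|r_1\|^2}.
\]
If $\sigma\le1/\sqrt2$, then $\sigma\le\psi$, so $\sigma^2\le\nu$. This proves (ii).
\end{proof}

We can now prove the main theorem. Throughout, $\delta_\star=\sqrt2-1$.

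\begin{theorem}[Main]\label{thm:main}
Let $0<\delta<\delta_\star$ and suppose that $\delta_{2R}\le\delta$. Put
\[
s=\frac{\delta}{1-\delta},\qquad c=\big(\psi(s)-s\big)\sqrt{\frac{1-\delta}{1+\delta}} .
\]
Then $\delta_\star-\delta\le c\le1$, and the iterates of Algorithm~\ref{alg:tpg} with $\eta=1/(1+\delta)$ satisfy
\begin{equation}\label{eq:main}
\|\W^k-\W^\star\|\le\frac1{\sqrt{1-\delta}}\left[\Big(1-\frac{\gamma c^2}4\Big)^{k/2}\|\Y\|+\frac{7\varepsilon}{c}\right]\qquad(k\ge0).
\end{equation}
In particular, if $\varepsilon>0$, the error is at most $8\varepsilon/(c\sqrt{1-\delta})$ once $k\ge\frac{8}{\gamma c^2}\log\frac{\|\Y\|}{\varepsilon}$.
\end{theorem}

\begin{proof}
We have $s<\delta_\star/(1-\delta_\star)=1/\sqrt2<\psi(s)$. Hence
\[
\psi(s)-s\ge\frac1{\sqrt2}-s=\frac{\delta_\star-\delta}{(1-\delta)(1-\delta_\star)},
\]
and the bounds on $c$ follow. By Lemma~\ref{lem:ray}(ii), the inequality
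\begin{equation}\label{eq:hyp}
\psi_0\|r\|\le\|x+(1+s)r-w\|+K\sqrt{\Delta(x,x+r)}\qquad\text{for all }x,w\in\C(R)\text{ and all }r
\end{equation}
holds with $\psi_0=\psi(s)$ and $K=1$. For later use, the rest of the proof assumes only $\delta_{2R}\le\delta<1$ and \eqref{eq:hyp} with some $\psi_0\in(s,1]$ and $K\ge1$. Put $\beta=1+\delta$, $\kappa=(1+\delta)/(1-\delta)=1+2s$ and $c=(\psi_0-s)/\sqrt\kappa$.

\emph{A shifted loss.}
For $x\in\C(R)$ and $h=\W^\star-x$, let
\[
F(x)=\loss(x)-\|\E\|^2+\varepsilon^2=\|\A h\|^2+2\ip{\E}{\A h}+\varepsilon^2 .
\]
Since $|\ip{\E}{\A h}|\le\varepsilon\|\A h\|$, we have $F(x)\ge0$ and
\begin{equation}\label{eq:F}
\big|\sqrt{F(x)}-\|\A h\|\big|\le\varepsilon .
\end{equation}
Also $F(0)\le\|\Y\|^2$.

\emph{Decrease in one step.}
Let $x=\W^k$, $r=\tilde\W^{k+1}-x$, $u=\W^{k+1}-x$ and $\Delta=\Delta(x,x+r)$. Since $u\in\C(2R)$,
\begin{equation}\label{eq:descent}
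F(\W^{k+1})-F(x)=-2\beta\ip ru+\|\A u\|^2\le-\beta\big(\|r\|^2-\|r-u\|^2\big)\le-\gamma\beta\Delta .
\end{equation}

\emph{A lower bound on $\Delta$.}
Let $B$ be the joint projector of $x$ and $\W^\star$. By the RIP, the operator $H=B\A^*\A B$ on the range of $B$ has spectrum in $[1-\delta,1+\delta]$. Write
\[
Br=r_0+\xi,\qquad r_0=Hh/\beta,\qquad \xi=B\A^*\E/\beta .
\]
Then $h=\beta H^{-1}r_0$, and the spectrum of $\beta H^{-1}$ lies in $[1,1+2s]$. Hence
\[
\|h-(1+s)r_0\|\le s\|r_0\|,\qquad \|\A h\|^2=\beta\ip h{r_0}\le\beta\kappa\|r_0\|^2 .
\]
A unit tensor $g$ in the range of $B$ satisfies $\ip{\E}{\A g}\le\varepsilon\sqrt\beta$, so $\sqrt\beta\|\xi\|\le\varepsilon$. Apply \eqref{eq:hyp} with $Br$ in place of $r$ and $w=\W^\star$, and then use \eqref{eq:restrict}. This gives
\[
K\sqrt\Delta\ge\psi_0\|Br\|-\|h-(1+s)Br\|\ge(\psi_0-s)\|r_0\|-(\psi_0+1+s)\|\xi\| .
\]
Multiply by $\sqrt\beta$ and use \eqref{eq:F}. Since $c+\psi_0+1+s\le2\psi_0+1\le3$, we obtain
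\begin{equation}\label{eq:PL}
K\sqrt{\beta\Delta}\ge c\|\A h\|-(\psi_0+1+s)\varepsilon\ge c\sqrt{F(x)}-3\varepsilon .
\end{equation}

\emph{Conclusion.}
By \eqref{eq:descent}, $F(\W^k)$ never increases. By \eqref{eq:descent} and \eqref{eq:PL}, it shrinks at least by the factor $1-\gamma c^2/(4K^2)$ whenever $\sqrt{F(\W^k)}\ge6\varepsilon/c$. Therefore
\[
\sqrt{F(\W^k)}\le\max\Big\{\Big(1-\frac{\gamma c^2}{4K^2}\Big)^{k/2}\|\Y\|,\ \frac{6\varepsilon}c\Big\}.
\]
The RIP and \eqref{eq:F} give $\sqrt{1-\delta}\,\|\W^k-\W^\star\|\le\sqrt{F(\W^k)}+\varepsilon$. This proves \eqref{eq:main} with $\gamma/K^2$ in place of $\gamma$, and here $K=1$.
\end{proof}

The constants in Theorem~\ref{thm:main} do not depend on the order, the dimensions, the rank or the conditioning of $\W^\star$. The accuracy $\gamma$ affects the rate but not the threshold. When the order is small, a different argument gives a larger threshold.

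\begin{lemma}[Projection at Fixed Order]\label{lem:order}
Put $\chi=(N-1)/(N+1)$. Let $\lambda>1$ and $0<\rho<1$ satisfy
\begin{equation}\label{eq:order}
\chi^2(\lambda-\rho^2)^2\le(1-\rho^2)(\lambda^2-\rho^2).
\end{equation}
If $x$ is a best approximation of $x+r$, then $\|x+\lambda r-w\|\ge\rho\|r\|$ for all $w\in\C(R)$.
\end{lemma}

\begin{proof}
Choose a product projector $Q$ with $Qw=w$, and define $Ty=\sum_ny\times_nQ_n^\perp$. The line $\tau\mapsto x\times_n(I+\tau Q_n^\perp)$ lies in $\C(R)$, so the optimality of $x$ gives $\ip r{x\times_nQ_n^\perp}=0$. Hence $\ip r{Tx}=0$.

The operator $T$ is a sum of $N$ commuting orthogonal projectors. Its kernel is the range of $Q$, and its other eigenvalues lie in $\{1,\dots,N\}$. So the symmetric operator $Q^\perp-\frac2{N+1}T$ vanishes on the range of $Q$ and has norm at most $\chi$. Consequently
\[
|\ip{Q^\perp x}{Q^\perp r}|=\big|\ip{(Q^\perp-\tfrac2{N+1}T)x}{r}\big|\le\chi XY,
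\qquad X=\|Q^\perp x\|,\quad Y=\|Q^\perp r\| .
\]
By \eqref{eq:order},
\[
\|Q^\perp(x+\lambda r)\|^2-\rho^2\|Q^\perp(x+r)\|^2\ge(1-\rho^2)X^2-2\chi(\lambda-\rho^2)XY+(\lambda^2-\rho^2)Y^2\ge0 .
\]
Finally, $\|x+\lambda r-w\|\ge\|Q^\perp(x+\lambda r)\|$ and $\|Q^\perp(x+r)\|\ge d(x+r)=\|r\|$.
\end{proof}

\begin{theorem}[Fixed Order]\label{thm:order}
Let $\bar\delta(N)$ be the unique solution in $(0,1/2)$ of
\[
(N-1)^2\delta^4=4N(1-2\delta)(1-\delta^2).
\]
For every $\delta\in(0,\bar\delta(N))$ there are $c\in(0,1]$ and $K\ge1$, depending only on $\delta$ and $N$, with the following property. If $\delta_{2R}\le\delta$ and $\eta=1/(1+\delta)$, then \eqref{eq:main} holds with $\gamma/K^2$ in place of $\gamma$.
\end{theorem}

\begin{proof}
The solution is unique because the left side increases and the right side decreases on $(0,1/2)$. It suffices to establish \eqref{eq:hyp} for $s=\delta/(1-\delta)<1$. We have the identity
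\[
(\lambda-\rho^2)^2=(1-\rho^2)(\lambda^2-\rho^2)+\rho^2(\lambda-1)^2 .
\]
So at $(\lambda,\rho)=(1+s,s)$, the strict form of \eqref{eq:order} reads $(N-1)^2s^4<4N(1-s^2)(1+2s)$. After multiplication by $(1-\delta)^4$, this is the assumption $\delta<\bar\delta(N)$. By continuity we can choose $\rho\in(s,1)$ near $s$, and then $\theta\in(0,1)$ near $1$, so that $\theta\rho>s$ and \eqref{eq:order} holds with $\lambda=(1+s)/\theta$.

Let $x,w\in\C(R)$ and let $r$ be arbitrary. Let $x+u$ be a best approximation of $x+\theta r$. Comparison with $x$ gives $\|u\|^2\le2\theta\ip ru$. Hence
\[
\Delta(x,x+r)\ge2\ip ru-\|u\|^2\ge(\theta^{-1}-1)\|u\|^2\ge(1-\theta)\|u\|^2 .
\]
Lemma~\ref{lem:order}, applied at $x+u$, gives $\|x+u+\lambda(\theta r-u)-w\|\ge\rho\|\theta r-u\|$. By the triangle inequality,
\[
\theta\rho\|r\|\le\|x+(1+s)r-w\|+(\lambda-1+\rho)\|u\| .
\]
Thus \eqref{eq:hyp} holds with $\psi_0=\theta\rho$ and $K=\lambda/\sqrt{1-\theta}$.
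\end{proof}

Numerically, $\bar\delta(3)=0.4876\ldots$ and $\bar\delta(4)=0.4805\ldots$, and $\bar\delta(N)>\delta_\star$ for $N\le21$.

\section{Applications of the Projection Lemma}

Lemma~\ref{lem:ray} has two further consequences. For these and for the examples we need an identity obtained by completing the square \citep[compare][Lemma 3.3]{traonmilin2024}. For $0<\delta<1$, $\eta>0$ and $\lambda=1/(\eta(1-\delta^2))$,
\begin{equation}\label{eq:square}
\|r/\eta-h\|^2-\delta^2\|h\|^2=(1-\delta^2)\big(\|h-\lambda r\|^2-\delta^2\lambda^2\|r\|^2\big).
\end{equation}
Let $\omega=2\cos(\pi/7)=1.8019\ldots$, which satisfies $\omega^3-\omega^2-2\omega+1=0$.

\subsection{Tensor Denoising}

By the triangle inequality, best low-rank approximation amplifies a perturbation of a low-rank tensor by at most $2$. The next theorem replaces $2$ by $\omega$.

\begin{theorem}[Stability]\label{thm:stab}
Let $w\in\C(R)$, let $x$ be a best approximation of $v$, and let $B$ be the joint projector of $x$ and $w$. Then
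\[
\|x-w\|\le\omega\|B(v-w)\|\le\omega\|v-w\| .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:restrict}, $x$ is a best approximation of $Bv$. Put $r=Bv-x$ and $h=w-x$. Take $\eta=1$ and $\delta=1/\omega$ in \eqref{eq:square}. Then $\lambda-1=1/(\omega^2-1)$ and $\delta\lambda=\omega/(\omega^2-1)$. Since
\[
(\omega^2-1)^2-\omega^2-\omega=(\omega+1)(\omega^3-\omega^2-2\omega+1)=0,
\]
we have $1/(\delta\lambda)-\delta\lambda=\lambda-1$, that is, $\delta\lambda=\psi(\lambda-1)$. By Lemma~\ref{lem:ray}(i), the right side of \eqref{eq:square} is nonnegative. So $\|B(v-w)\|=\|r-h\|\ge\|h\|/\omega$.
\end{proof}

\subsection{Unit Step Size}

\begin{theorem}[Unit Step]\label{thm:unit}
With $\eta=\gamma=1$, the iterates of Algorithm~\ref{alg:tpg} satisfy
\[
\|\W^{k+1}-\W^\star\|\le\omega\,\delta_{3R}\|\W^k-\W^\star\|+\omega\sqrt{1+\delta_{2R}}\;\varepsilon .
\]
Thus they converge linearly, up to an error proportional to $\varepsilon$, whenever $\delta_{3R}<1/\omega$.
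\end{theorem}

\begin{proof}
We have $\tilde\W^{k+1}-\W^\star=(I-\A^*\A)(\W^k-\W^\star)+\A^*\E$. Let $B$ be the joint projector of $\W^{k+1},\W^\star$, and let $B'$ be that of $\W^k,\W^{k+1},\W^\star$. Then $B=BB'$, and $B'(I-\A^*\A)B'$ has operator norm at most $\delta_{3R}$. As before, $\|B\A^*\E\|\le\sqrt{1+\delta_{2R}}\,\varepsilon$. Now apply Theorem~\ref{thm:stab}.
\end{proof}

\section{Extremal Examples}

We now show that the function $\psi$ and the constants $\delta_\star$ and $\omega$ are optimal. The construction uses an effect of high order. A small rotation in every mode makes a tensor power nearly orthogonal to its former self. The same rotation acts almost linearly on a sum whose terms each feel it in only one mode. We combine one summand of the second kind with two of the first.

\begin{lemma}[Extremal Configuration]\label{lem:ext}
Let $\lambda>1$ and $\psi'>\psi(\lambda-1)$, and take $R=2$. In some format $2\times3\times\cdots\times3$ there are tensors $x,w\in\C(2)$ and $r$, with $x\ne0$, such that for $h=w-x$:
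\begin{enumerate}
\item[(a)] $x$ is the unique best approximation of $x+\theta r$ for every $\theta\in[0,1]$;
\item[(b)] $\ip xr=\ip xh=0$;
\item[(c)] $\|h-\lambda r\|<\psi'\|r\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\psi=\psi(\lambda-1)$ and $b=1/\psi$, so that $1+b-\lambda=\psi$. Let $e_0,e_1,e_2$ be the standard basis of $\R^3$, and let $u(\varphi)=\cos\varphi\,e_1+\sin\varphi\,e_2$. For $n\ge2$ and $u\in\spn(e_1,e_2)$ define
\[
\Phi(u)=\frac1{\sqrt n}\sum_{i=1}^ne_0^{\otimes(i-1)}\otimes u\otimes e_0^{\otimes(n-i)} .
\]
The map $\Phi$ is a linear isometry, and its range is orthogonal to $\spn(e_1,e_2)^{\otimes n}$. For $\alpha>1$ and $\vartheta>0$, put $\zeta=(1+b)\vartheta$ and
\[
y=\vartheta^{-1}\Phi(u(\vartheta))+\alpha\,e_1^{\otimes n}+b\,u(\zeta)^{\otimes n},\qquad
y'=\vartheta^{-1}\Phi(u(\zeta))+\lambda b\,u(\zeta)^{\otimes n}.
\]

\emph{Choice of parameters.}
Define
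\[
\ell=\frac{\sin^2\vartheta}{\vartheta^2}+b^2,\qquad
\ell'=\frac{(\cos\zeta-\cos\vartheta)^2+(\sin\zeta-\lambda\sin\vartheta)^2}{\vartheta^2}+\alpha^2 .
\]
As $\vartheta\to0$, the ratio $\ell'/\ell$ tends to $(\psi^2+\alpha^2)/(1+\psi^{-2})$, which equals $\psi^2$ at $\alpha=1$. So we can fix $\alpha>1$, and then a small $\vartheta$, such that
\begin{equation}\label{eq:params}
\ell'<\psi'^2\ell,\qquad \zeta<\pi/2,\qquad \vartheta^{-2}\sin^2(b\vartheta)+\alpha^2>1+b^2\ge\ell .
\end{equation}

\emph{Step 1: factor subspaces that contain $e_0$.}
For $\varphi\in\R^n$, let $P_\varphi$ be the product projector whose $i$th factor has range $\spn(e_0,u(\varphi_i))$. With $A_1=\prod_i\cos\varphi_i$ and $A_2=\prod_i\cos(\varphi_i-\zeta)$,
\begin{equation}\label{eq:energy}
\|P_\varphi^\perp y\|^2=\frac1{n\vartheta^2}\sum_{i=1}^n\sin^2(\varphi_i-\vartheta)+\alpha^2+b^2+2\alpha b\cos^n\zeta-(\alpha A_1+bA_2)^2 .
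\end{equation}
At $\varphi=0$ this tends to $\ell$ as $n\to\infty$. For each $n$ take any minimizer $\varphi$ of \eqref{eq:energy}. We claim that $|A_1|\to1$ and $A_2\to0$.

Since $|\cos\varphi_i\cos(\varphi_i-\zeta)|\le\cos^2(\zeta/2)$, we have $A_1A_2\to0$. Consider a subsequence along which $(A_1,A_2)\to(a_1,a_2)$. Then $a_1a_2=0$, and there are three cases.
\begin{itemize}
\item Suppose $a_1\ne0$. Since $A_1^2\le\exp(-\sum_i\sin^2\varphi_i)$, the sums $\sum_i\sin^2\varphi_i$ stay bounded. So the first term of \eqref{eq:energy} tends to $\vartheta^{-2}\sin^2\vartheta$, and \eqref{eq:energy} tends to $\ell+\alpha^2(1-a_1^2)$.
\item Suppose $a_2\ne0$. In the same way $\sum_i\sin^2(\varphi_i-\zeta)$ stays bounded. The limit of \eqref{eq:energy} is then at least $\vartheta^{-2}\sin^2(b\vartheta)+\alpha^2>\ell$.
\item Suppose $a_1=a_2=0$. The lower limit of \eqref{eq:energy} is at least $\alpha^2+b^2>\ell$.
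\end{itemize}
Minimality leaves only the first case, with $a_1^2=1$. This proves the claim.

It follows that $\sum_i\sin^2\varphi_i\to0$. Hence, with errors that tend to zero in norm,
\[
P_\varphi y=\frac{\cos\vartheta}\vartheta\Phi(e_1)+\alpha e_1^{\otimes n}+o(1),\qquad
P_\varphi^\perp y=\frac{\sin\vartheta}\vartheta\Phi(e_2)+b\,u(\zeta)^{\otimes n}+o(1).
\]
Therefore $\|P_\varphi^\perp y\|^2\to\ell$ and $\|y'-P_\varphi y-\lambda P_\varphi^\perp y\|^2\to\ell'$. The minimizers were arbitrary, so by \eqref{eq:params} we can fix $n$ such that
\begin{equation}\label{eq:step1}
\|y'-P_\varphi y-\lambda P_\varphi^\perp y\|<\psi'\|P_\varphi^\perp y\|\qquad\text{for every minimizer $\varphi$ of \eqref{eq:energy}.}
\end{equation}

\emph{Step 2: forcing the subspaces to contain $e_0$.}
Add a mode of dimension $2$ with orthonormal basis $g_1,g_2$. For $\Lambda>0$ put
\[
v_\Lambda=\Lambda\,g_1\otimes e_0^{\otimes n}+g_2\otimes y,\qquad
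w_\Lambda=\Lambda\,g_1\otimes e_0^{\otimes n}+g_2\otimes y' .
\]
In each old mode the fibers of $w_\Lambda$ lie in $\spn(e_0,u(\zeta))$, so $w_\Lambda\in\C(2)$. A best approximation of $v_\Lambda$ is $x_\Lambda=(I\otimes P_{(\Lambda)})v_\Lambda$, where the product projector $P_{(\Lambda)}$ minimizes
\begin{equation}\label{eq:penalty}
\Lambda^2\|P^\perp e_0^{\otimes n}\|^2+\|P^\perp y\|^2 .
\end{equation}
The minimum of \eqref{eq:penalty} is at most the minimum of \eqref{eq:energy}. Let $\Lambda\to\infty$ along a sequence for which $P_{(\Lambda)}$ converges. The limit fixes $e_0^{\otimes n}$, so it equals some $P_\varphi$. The bound on \eqref{eq:penalty} then shows that $\varphi$ minimizes \eqref{eq:energy}, and that the first term of \eqref{eq:penalty} tends to zero. Hence
\[
r_\Lambda:=v_\Lambda-x_\Lambda\to g_2\otimes P_\varphi^\perp y,\qquad
h_\Lambda:=w_\Lambda-x_\Lambda\to g_2\otimes(y'-P_\varphi y).
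\]
By \eqref{eq:step1}, these limits satisfy the strict inequality (c). Also $\ip{x_\Lambda}{r_\Lambda}=0$.

\emph{Step 3: two small corrections.}
Both $x_\Lambda/\Lambda$ and $w_\Lambda/\Lambda$ tend to $g_1\otimes e_0^{\otimes n}$, so $\ip{x_\Lambda}{h_\Lambda}=o(\Lambda)$. Subtract from $w_\Lambda$ the tensor
\[
\frac{\ip{x_\Lambda}{h_\Lambda}}{\ip{x_\Lambda}{w_\Lambda}}\,w_\Lambda ,
\]
which tends to zero. The result $w$ lies in $\C(2)$, and $w-x_\Lambda$ is orthogonal to $x_\Lambda$. Fix a large $\Lambda$, and take $x=x_\Lambda$ and $r=\theta_0r_\Lambda$ with $\theta_0<1$ close to $1$. Then (b) and (c) hold. For $z\in\C(2)$ with $z\ne x$, optimality gives $2\ip{r_\Lambda}{z-x}\le\|z-x\|^2$. So $2\theta\ip r{z-x}<\|z-x\|^2$ for all $\theta\in[0,1]$, which is (a).
\end{proof}

\begin{theorem}[Sharpness]\label{thm:sharp}
Consider Algorithm~\ref{alg:tpg} with $R=2$ and exact projections.
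\begin{enumerate}
\item[(i)] For every $\delta\in(\delta_\star,1)$ there is a noiseless problem with $\delta_R=\delta_{2R}=\delta$ such that $\inf_k\|\W^k-\W^\star\|>0$ for every step size $0<\eta\le1/(1+\delta)$. If $\delta>1/2$, there is such a problem in every order $N\ge2$.
\item[(ii)] For every $\delta\in(0,\delta_\star)$ there is a problem with $\delta_{2R}=\delta$ and $\E\ne0$ such that, for $\eta=1/(1+\delta)$ and all $k\ge1$,
\[
\|\W^k-\W^\star\|\ge\frac{\|\E\|}{3(\delta_\star-\delta)} .
\]
\item[(iii)] For every $\delta\in(1/\omega,1)$ there is a noiseless problem with $\delta_{3R}\le\delta$ such that $\inf_k\|\W^k-\W^\star\|>0$ for $\eta=1$. No constant smaller than $\omega$ is possible in Theorem~\ref{thm:stab}.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with a construction common to all parts. Let $\eta_0\in\{1/(1+\delta),1\}$ and $\lambda=1/(\eta_0(1-\delta^2))$. Suppose that $x,w,r$ satisfy (a)--(c) of Lemma~\ref{lem:ext} with $\psi'=\delta\lambda$. By \eqref{eq:square},
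\begin{equation}\label{eq:ball}
\|r/\eta_0-h\|<\delta\|h\| .
\end{equation}
In particular $h\ne0$. There is a symmetric operator $J$ of norm at most $\delta$ that vanishes on $\spn(h,r)^\perp$ and satisfies $Jh=r/\eta_0-h$: take a multiple of a suitable reflection of $\spn(h,r)$. Let $\Pi$ be the orthogonal projector onto $\spn(x)$, and put
\[
H=I+J+(\eta_0^{-1}-1)\Pi,\qquad \A=H^{1/2},\qquad \W^\star=w,\qquad \E=0 .
\]
By (b), the spectrum of $H$ lies in $[1-\delta,1+\delta]$, and $\eta_0Hx=x$ and $\eta_0Hh=r$.

Let $\eta=\theta\eta_0$ with $0<\theta\le1$. If $\W^k=ax$ with $a\in[0,1]$, then
\[
\tilde\W^{k+1}=a'x+\theta r,\qquad a'=a+\theta(1-a)\in[\theta,1].
\]
By (a) and homogeneity, $\W^{k+1}=a'x$. So every iterate is a multiple of $x$, and (b) gives $\|\W^k-w\|\ge\|h\|$. For $\theta=1$ we get $\W^k=x$ for all $k\ge1$.

(i) Take $\eta_0=1/(1+\delta)$ and $s=\delta/(1-\delta)$. Then $\lambda=1+s$ and $\delta\lambda=s>1/\sqrt2>\psi(s)$, so Lemma~\ref{lem:ext} supplies $x,w,r$. Since $Hx=(1+\delta)x$, we have $\delta_R=\delta_{2R}=\delta$.

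If $\delta>1/2$, then $s>1$ and diagonal tensors suffice, much as in the matrix examples of \citet{zhang2021}. For $1/s<\rho<1$ and large $\Lambda$, take
\[
x=\Lambda e_0^{\otimes N}+e_1^{\otimes N},\qquad r=\rho\,e_2^{\otimes N},\qquad
w=(\Lambda+\Lambda^{-1})e_0^{\otimes N}+\lambda\rho\,e_2^{\otimes N}.
\]
Property (a) follows from the Eckart--Young theorem for one unfolding, and (b) is immediate. Property (c) reads $\sqrt{1+\Lambda^{-2}}<s\rho$.

(ii) Take $x,w,r,J$ from part (i) for some $\delta'\in(\delta_\star,1)$. Then $Jh=(1+\delta')r-h$, and hence $\|r\|\le\|h\|$. Now put
\[
H=I+\frac\delta{\delta'}J+\delta\Pi,\qquad \A=H^{1/2},\qquad \W^\star=w,\qquad \E=H^{-1/2}\big((1+\delta)r-Hh\big).
\]
Then $\delta_{2R}=\delta$, $Hx=(1+\delta)x$ and $\A^*\Y=(1+\delta)(x+r)$. So $\tilde\W^k=x+r$ and $\W^k=x$ for all $k\ge1$, and the error is $\|h\|$. Theorem~\ref{thm:main} then forces $\E\ne0$. Moreover,
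\[
(1+\delta)r-Hh=(\delta-\delta')r+(1-\delta/\delta')Jh,
\]
so $\|\E\|\le2(\delta'-\delta)\|h\|/\sqrt{1-\delta}$. Since $2/\sqrt{1-\delta_\star}<3$, the claim follows for $\delta'$ close to $\delta_\star$.

(iii) Take $\eta_0=1$, so that $\lambda=1/(1-\delta^2)$. As $\delta$ grows, $\delta\lambda$ increases and $\psi(\lambda-1)$ decreases. They are equal at $\delta=1/\omega$, by the proof of Theorem~\ref{thm:stab}. So Lemma~\ref{lem:ext} applies for $\delta>1/\omega$, and the construction gives the first claim. For $v=x+r$, inequality \eqref{eq:ball} reads $\|x-w\|>\delta^{-1}\|v-w\|$. Letting $\delta$ decrease to $1/\omega$ gives the second.
\end{proof}

\section{Discussion}

We add three remarks on the scope of the results.

(1) \citet{yu2016} state the error bound $\|\W-\W^\star\|^2\le\|\E\|^2/(1-\delta_{2R})$. That constant is too small. For $\A=I$, TPG returns a best approximation of $\W^\star+\E$, whose error can be arbitrarily close to $\omega\|\E\|$ by Theorem~\ref{thm:sharp}(iii). The argument of \citet{jain2010} that they follow gives a constant that grows without bound as $\delta_{2R}\to1/3$. The constant in Theorem~\ref{thm:main} stays bounded there. By Theorem~\ref{thm:sharp}(ii), it is optimal up to an absolute factor for all $\delta<\delta_\star$. Their statement also prints the step size $1/(1+\delta_R)$, while their proof needs $1/(1+\delta_{2R})$. The two coincide in Theorem~\ref{thm:sharp}(i).

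(2) The constants $\sqrt2-1$ and $2\cos(\pi/7)$ are sharp among constants that hold for all orders and all linear predictor maps. The order of our examples grows as $\delta$ approaches the threshold. For three-mode tensors we have located the threshold in $[0.4876,0.5]$, and we do not know its exact value.

(3) Theorem~\ref{thm:sharp}(i) covers the step sizes $\eta\le1/(1+\delta_{2R})$, for which the RIP guarantees descent. Whether a longer step tolerates a larger $\delta_{2R}$ remains open. We also make no claim that power iterations or truncated higher-order SVD meet the accuracy required in Algorithm~\ref{alg:tpg}.

\section{Conclusion}

We determined the isometry constant that tensor projected gradient needs. Uniformly over all orders, the condition $\delta_{2R}<1/3$ can be replaced by $\delta_{2R}<\sqrt2-1$ and by no larger constant. For three-mode tensors $\delta_{2R}\le0.4876$ suffices. The order-independent results follow from one sharp inequality for Tucker projection, which also gives its optimal stability constant and the exact threshold for the unit step size.

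\end{document}
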